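\documentclass{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\mpd}{\operatorname{mpd}}
\newcommand{\its}{\operatorname{its}}
\newtheorem{remark}{Remark}

\title{The number of distinct eigenvalues of a generic matrix after structured perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a generic complex $n \times n$ matrix can be given any prescribed
Jordan form with at most $k$ blocks per eigenvalue by adding a member of any
irreducible algebraic family that has nonconstant trace and at least
$2k(n+4k+1)$ independent parameters. The threshold is asymptotically sharp for
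$1 \ll k \ll n$, and low rank updates are extremal. A multiplicative version
yields a general law for preconditioning. If $n \ll p \ll n^2$, then for a
generic linear system the best member of any $p$-parameter algebraic family of
complex preconditioners makes GMRES terminate, in exact arithmetic, after
between $(1-o(1))n^2/p$ and $(2+o(1))n^2/p$ iterations. Neither constant can be
improved. As applications, we show that sparsity patterns with equally many
entries in each row attain the constant one, and that every $m \times m$ block
matrix with nonsingular leading block submatrices has a block diagonal
preconditioner that leaves it diagonalizable with $m$ distinct eigenvalues. The
results concern existence, not the cost of construction or conditioning.
\end{abstract}

\begin{keywords}
distinct eigenvalues, structured perturbation, inverse eigenvalue problem,
Krylov methods, preconditioning.
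\end{keywords}

\begin{AMS}
15A18, 15A29, 65F08, 65F10
\end{AMS}

\section{Jordan forms after structured perturbation}
Farrell \cite{farrell2016} showed that an update of rank $r$ multiplies the
number of distinct eigenvalues of a diagonalizable matrix by at most $r+1$. The
bound was refined in \cite{wang2016,xu2017}, and the Jordan forms that an update
of given rank can produce are known completely \cite{silva1988,thompson1980}.
Such bounds matter because Krylov methods terminate early on diagonalizable
matrices with few distinct eigenvalues. This raises the question of which
perturbations or preconditioners can create such a spectrum in the first place.

For general families of perturbations, the results known to us concern only the
characteristic polynomial. Friedland \cite{friedland1977} proved that a diagonal
update can give any complex $n \times n$ matrix any characteristic polynomial.
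Helton, Rosenthal and Wang \cite{helton1997} proved that a linear space of
updates can give a generic matrix almost every characteristic polynomial if and
only if it has dimension at least $n$ and contains a matrix of nonzero trace.
Rosenthal and Wang \cite{rosenthal2001} obtained the multiplicative analogue for
algebraic varieties. These theorems do not control the Jordan structure of a
repeated eigenvalue, and so they do not shorten a Krylov iteration. Here we
prove a theorem of the same generality for the entire Jordan form. It shows
that, parameter for parameter, no family is asymptotically weaker than the low
rank updates.

We write $\Lambda(M)$ for the set of eigenvalues of $M$, $m_g(M,\lambda)$ for
$\dim\ker(M-\lambda I)$, and $\cZ(M)$ for the space of matrices commuting with
$M$. The matrix $E_{xy}$ has a single nonzero entry, a one in position $(x,y)$.

\begin{definition}[Family]
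A family is an irreducible constructible subset $\cB$ of $\CC^{n\times n}$, for
instance a linear space or the image of a rational map. Its number of parameters
is its dimension. A statement holds for generic $A$ if it holds for all $A$
outside a proper algebraic subset of $\CC^{n \times n}$.
\end{definition}

\begin{definition}[Maximal multiplicity]
The maximal multiplicity of $M$ is
\begin{equation}
\gamma(M) \equiv \max_{\lambda \in \Lambda(M)} m_g(M,\lambda).
\end{equation}
\end{definition}

\begin{remark}
The rational canonical form of $M$ has $\gamma(M)$ companion blocks. Thus
$\gamma(M)$ is the least number of vectors whose Krylov spaces together span
$\CC^n$.
\end{remark}

Our main result follows. The exceptional set in it depends on $\cB$ and $X$.

\begin{theorem} \label{thm:main}
Let $X \in \CC^{n\times n}$ satisfy $\gamma(X) \le k$, and let $\cB$ be a family
of dimension
\begin{equation} \label{eqn:threshold}
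p \ge 2k(n+4k+1).
\end{equation}
\begin{enumerate}
\item[(i)] If the trace is not constant on $\cB$, then for generic $A$ there is
$B \in \cB$ such that $A+B$ is similar to $X$.
\item[(ii)] If $X$ and the members of $\cB$ are nonsingular and the determinant
is not constant on $\cB$, then for generic $A$ there is $B \in \cB$ such that
$BA$ is similar to $X$.
\end{enumerate}
\end{theorem}

\begin{remark}
The conditions on the trace and determinant are plainly necessary. The threshold
is asymptotically sharp for $1 \ll k \ll n$ because of the inequality behind
Farrell's theorem,
\begin{equation} \label{eqn:farrell}
|m_g(A+B,\lambda) - m_g(A,\lambda)| \le \rk B.
\end{equation}
Indeed, the matrices of rank less than $k$ form a family of dimension
$(k-1)(2n-k+1)$. By \eqref{eqn:farrell}, they can give a prescribed $\lambda$
geometric multiplicity $k$ only if $\lambda \in \Lambda(A)$, which fails for
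generic $A$.
\end{remark}

The proof uses four lemmas. The first reduces the theorem to linear algebra, by
the dominant morphism argument used in \cite{helton1997,rosenthal2001}. For a
linear space $L$ of matrices, let
$L^\perp = \{Z : \trace(YZ) = 0 \text{ for all } Y \in L\}$. Every family
contains a dense smooth variety, and smooth points are taken in that variety.

\begin{lemma} \label{lem:criterion}
Let $B_0$ be a smooth point of a family $\cB$, with tangent space $\mathcal{T}$.
Put $L = \mathcal{T}$ in the additive case. Put $L = \mathcal{T}B_0^{-1}$ in the
multiplicative case, where $X$ and the members of $\cB$ are nonsingular. If
\begin{equation} \label{eqn:criterion}
\cZ(X_0) \cap L^\perp = \{0\}
\end{equation}
for some $X_0$ similar to $X$, then the corresponding conclusion of
Theorem~\ref{thm:main} holds. The converse is true in the additive case when
$\cB$ is a linear space.
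\end{lemma}
\begin{proof}
The derivative of $(B,g) \mapsto gX_0g^{-1} - B$ at $(B_0,I)$ has range
$L + \{YX_0 - X_0Y : Y \in \CC^{n\times n}\}$. The annihilator of this range is
$L^\perp \cap \cZ(X_0)$, so \eqref{eqn:criterion} says that the derivative is
onto. The image of the map is then a constructible set with nonempty interior,
and therefore contains generic $A$. The converse follows from Sard's theorem.

The derivative of $(B,g) \mapsto B^{-1}gX_0g^{-1}$ has range $B_0^{-1}$ times
$LX_0 + \{YX_0 - X_0Y\}$. If $Z$ annihilates the latter space, then
$X_0Z \in \cZ(X_0) \cap L^\perp$, and so $Z = 0$. We conclude as before.
\end{proof}

The hypothesis on $X$ enters only through the second lemma.

\begin{lemma} \label{lem:commutant}
If $\gamma(X) \le k$, then the matrices of rank $\rho$ in $\cZ(X)$ form a set of
dimension at most $\min(2k\rho, kn)$.
\end{lemma}
\begin{proof}
Consider a Sylvester equation $X_1Y = YX_2$ in which one coefficient has maximal
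multiplicity at most $k$ and the other has order $\ell$. Its solution space has
dimension at most $k\ell$. For if $\gamma(X_2) \le k$, then $Y$ is determined by
its values on $k$ vectors, and the other case follows by transposition. In
particular $\dim\cZ(X) \le kn$.

The range $W$ of a matrix in $\cZ(X)$ is invariant under $X$. Let $\dim W=\rho$,
and let $X_{11}$ and $X_{22}$ be the maps induced on $W$ and $\CC^n/W$. Then
$\gamma(X_{22}) \le k$. A tangent vector at $W$ to the variety of invariant
subspaces solves $X_{22}Y = YX_{11}$, so this variety has dimension at most
$k\rho$. For fixed $W$, the members of $\cZ(X)$ with range in $W$ are the
solutions of $X_{11}Y = YX$, which contribute at most $k\rho$ further dimensions.
\end{proof}

Let $G$ be the group of nonsingular matrices and $T$ its upper triangular
subgroup. Call a linear space $H$ \emph{stable} if $bHb^{-1} = H$ for all
$b \in T$. We shall deform an arbitrary space into a stable one by Borel's fixed
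point theorem, a device applied to spaces of matrices in \cite{draisma2006}.

Conjugation by diagonal matrices shows that a stable space is spanned by the
diagonal matrices and the $E_{xy}$ that it contains. The $(x',y')$ entry of
$bE_{xy}b^{-1}$ is $b_{x'x}(b^{-1})_{yy'}$. Hence, for off-diagonal positions,
\begin{equation} \label{eqn:monotone}
E_{xy} \in H, \quad x' \le x, \quad y' \ge y
\quad \Longrightarrow \quad E_{x'y'} \in H.
\end{equation}
Call a pair of indices $y < x$ \emph{missing} if $E_{xy} \notin H$, and let
$f(H)$ be the number of missing pairs.

\begin{lemma} \label{lem:missing}
If $H$ is stable, $I \in H$ and $\codim H \ge 2k(n+4k+1)-1$, then
$f(H) \ge 2kn$.
\end{lemma}
\begin{proof}
Call $j<n$ a cut if $E_{j+1,j} \notin H$, and let $t$ be the number of cuts. If
$j$ is a cut, then every pair $y \le j < x$ is missing, by \eqref{eqn:monotone}.
The cuts divide the indices into $t+1$ intervals, so each index belongs to at
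least $t$ missing pairs. Thus $f(H) \ge tn/2$.

If $j$ is not a cut, then $H$ contains the commutator
$[E_{j,j+1},E_{j+1,j}] = E_{jj} - E_{j+1,j+1}$. As $I \in H$, at most $t$
dimensions of diagonal matrices are absent from $H$. If $x<y$ and
$E_{xy} \notin H$, then $x$ and $y-1$ are cuts, by \eqref{eqn:monotone}. There
are at most $t(t+1)/2$ such positions. Hence
\begin{equation}
\codim H \le f(H) + t(t+3)/2.
\end{equation}
If $f(H) \le 2kn-1$, then $t \le 4k-1$, and the right-hand side is at most
$2k(n+4k+1)-2$. This contradicts the hypothesis.
\end{proof}

The quotient $G/T$ is the projective variety of complete flags in $\CC^n$. For a
stable space $H$ and a matrix $Z$, define the closed subset
\begin{equation}
\cF(Z) = \{ gT \in G/T : g^{-1}Zg \in H \}.
\end{equation}
These sets generalize the Hessenberg varieties of \cite{demari1992}. The last
lemma is the main estimate. The empty set is given infinite codimension.

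\begin{lemma} \label{lem:flags}
Let $H$ be stable and let $\rho = n - \gamma(Z) \ge 1$. Then
\begin{equation}
\codim \cF(Z) \ge f(H) \min(\rho/n,\, 1/2).
\end{equation}
\end{lemma}
\begin{proof}
Put $r = \min(\rho, \lfloor n/2 \rfloor)$, and let $\mathcal{O}$ be the
similarity class of matrices $N$ with $N^2 = 0$ and $\rk N = r$.

\emph{Step 1: reduction to $\mathcal{O}$.}
Since $G/T$ is projective, $\dim\cF(Z)$ is upper semicontinuous in $Z$. It is
unchanged by similarity and by nonzero scaling. As $\varepsilon \to 0$, the
rational canonical form of $\varepsilon Z$ tends to a nilpotent matrix $N_0$ with
$\gamma(Z)$ Jordan blocks, and so of rank $\rho$. A nilpotent matrix $N$ is a
limit of matrices similar to $N_0$ whenever $\rk N^j \le \rk N_0^j$ for all $j$
(the Gerstenhaber--Hesselink theorem \cite[\S6.2]{collingwood1993}). Hence
$\codim\cF(Z) \ge \codim\cF(N)$ for $N \in \mathcal{O}$.

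The codimension of $\cF(N)$ equals that of $\mathcal{O} \cap H$ in
$\mathcal{O}$, since both equal the codimension of $\{g : g^{-1}Ng \in H\}$ in
$G$.

\emph{Step 2: a normal form.}
Every $N \in \mathcal{O}$ is conjugate under $T$ to a matrix
\begin{equation} \label{eqn:normalform}
\sum_{l=1}^r E_{t_l s_l}, \qquad
s_1, \dots, s_r, t_1, \dots, t_r \text{ distinct}.
\end{equation}
This is due to Boos and Reineke \cite{boos2012}; we include a short proof. Let
$F_i$ be the span of $e_1,\dots,e_i$. The space $\range N$ carries two chains of
subspaces, $F_i \cap \range N$ and $NF_i$. Any two chains have a common adapted
basis, that is, a basis of which each member of either chain is spanned by a
subset. Choose one, and for each of its vectors choose a preimage under $N$ in
the smallest possible $F_i$. Next choose a basis of $\ker N/\range N$ adapted to
the images of the $F_i \cap \ker N$, and lift each vector to the smallest
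possible $F_i \cap \ker N$. All these vectors together form a basis of $\CC^n$,
and $\dim(F_i \cap \ker N) + \dim NF_i = i$ of them lie in $F_i$. In a suitable
order they are the columns of a matrix in $T$ that brings $N$ to the form
\eqref{eqn:normalform}.

Thus $\mathcal{O} \cap H$ is a finite union of $T$-orbits. Fix $N \in H$ of the
form \eqref{eqn:normalform}, and let $c$ be the codimension of its $T$-orbit in
$\mathcal{O}$. It suffices to bound $c$ from below.

\emph{Step 3: computing $c$.}
Call an index $u$ free if it is none of the $s_l$ and $t_l$. The tangent space to
$\mathcal{O}$ at $N$ is spanned by the commutators $[E_{xy},N]$, and the tangent
space to the $T$-orbit by those with $x \le y$. Up to sign, the nonzero
commutators are the linearly independent matrices in the first column below,
where $u$ is free and $l = j$ is allowed.
\begin{center}
\begin{tabular}{lll}
\hline
commutator & arises from & does not arise with $x \le y$ if \\
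\hline
$E_{u s_l}$ & $E_{u t_l}$ & $u > t_l$ \\
$E_{t_l u}$ & $E_{s_l u}$ & $u < s_l$ \\
$E_{t_j s_l}$ & $E_{t_j t_l}$, $E_{s_j s_l}$ & $t_j > t_l$ and $s_j > s_l$ \\
$E_{s_j s_l} - E_{t_j t_l}$ & $E_{s_j t_l}$ & $s_j > t_l$ \\
\hline
\end{tabular}
\end{center}
Let $o_l$ be the number of free $u > t_l$ plus the number of free $u < s_l$.
Then
\begin{equation} \label{eqn:c}
c = \sum_{l=1}^r o_l + \#\{(j,l) : t_j > t_l,\ s_j > s_l\}
  + \#\{(j,l) : s_j > t_l\}.
\end{equation}

\emph{Step 4: counting missing pairs.}
Each $E_{t_ls_l}$ lies in $H$. By \eqref{eqn:monotone},
\begin{equation} \label{eqn:covered}
\text{no pair with } s_l \le y < x \le t_l \text{ is missing.}
\end{equation}

First consider pairs with at least one index that is not free. Such a pair is
either $\{s_l,t_l\}$, or is one of $\{u,s_l\}$ and $\{u,t_l\}$, where $u$ is free
or $u \in \{s_j,t_j\}$ with $s_j > s_l$. The pair $\{s_l,t_l\}$ can be missing
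only if $s_l > t_l$, and then $(l,l)$ is counted in the last term of
\eqref{eqn:c}. By \eqref{eqn:covered}, the pairs $\{u,s_l\}$ and $\{u,t_l\}$ can
be missing only if $u < s_l$ or $u > t_l$. There are four ways for this to occur:
\begin{itemize}
\item $u$ is free, and is counted in $o_l$;
\item $u = t_j > t_l$, and $(j,l)$ is counted in the middle term of
\eqref{eqn:c};
\item $u = s_j > t_l$, and $(j,l)$ is counted in the last term;
\item $u = t_j < s_l$, and $(l,j)$ is counted in the last term.
\end{itemize}
No contribution to \eqref{eqn:c} is used twice, so at most $2c$ of these pairs
are missing.

Now consider pairs of free indices, and choose $l$ with $o_l \le c/r$. By
\eqref{eqn:covered}, each missing pair contains an index counted in $o_l$. There
are therefore at most $(n-2r)c/r$ of them, and there are none if $n-2r \le 1$.

Hence $f(H) \le 2c + (n-2r)c/r = cn/r$ in all cases, and $f(H) \le 2c$ if
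$r = \lfloor n/2 \rfloor$. The first bound proves the lemma for $\rho \le n/2$,
and the second proves it for $\rho > n/2$.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
Choose a smooth point $B_0$ at which the derivative of the trace, in case (i),
or of the determinant, in case (ii), does not vanish on the tangent space. In
both cases the space $L$ of Lemma~\ref{lem:criterion} contains a matrix of
nonzero trace. So $I \notin L^\perp$, and $H_0 = L^\perp + \CC I$ has codimension
$p-1$. It suffices to find $g \in G$ with $g^{-1}\cZ(X)g \cap H_0 = \CC I$, for
then $X_0 = g^{-1}Xg$ satisfies \eqref{eqn:criterion}.

Suppose that there is no such $g$. Consider all spaces $H$ of codimension $p-1$
that contain $I$ and satisfy
\begin{equation} \label{eqn:bad}
\dim\big(g^{-1}\cZ(X)g \cap H\big) \ge 2 \quad \text{for all } g \in G.
\end{equation}
They form a nonempty closed subset of a Grassmannian, invariant under
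conjugation. A connected solvable algebraic group acting on a nonempty
projective variety has a fixed point \cite[Theorem 10.4]{borel1991}. Applying
this to $T$, we find that one of these spaces $H$ is stable. By
Lemma~\ref{lem:missing}, $f(H) \ge 2kn$.

For $1 \le \rho < n$, let
\begin{equation}
\mathcal{C}_\rho = \{ Z \in \cZ(X) : \rk Z = n - \gamma(Z) = \rho \}.
\end{equation}
By \eqref{eqn:bad}, every flag lies in $\cF(Z)$ for some nonscalar
$Z \in \cZ(X)$. Subtracting a multiple of $I$ does not change $\cF(Z)$, so we may
take $Z$ in some $\mathcal{C}_\rho$. Lemmas~\ref{lem:commutant} and
\ref{lem:flags} give
\begin{equation}
\dim \mathcal{C}_\rho \le \min(2k\rho, kn) \le \codim \cF(Z)
\qquad \text{for } Z \in \mathcal{C}_\rho.
\end{equation}
The set $\mathcal{C}_\rho$ is a cone, and $\cF(Z)$ depends only on the line
through $Z$. The union of the $\cF(Z)$ over $Z \in \mathcal{C}_\rho$ is therefore
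a constructible set of dimension at most $\dim(G/T) - 1$. Finitely many such sets
cannot cover $G/T$. This contradiction proves the theorem.
\end{proof}

Take $X$ diagonal, or equal to the $k$th power of a nilpotent Jordan block of
order $n$, to obtain the following.

\begin{corollary}
Let $\cB$ be a family with nonconstant trace that satisfies
\eqref{eqn:threshold} for a positive integer $k$. For generic $A$, there is
$B \in \cB$ such that $A+B$ is diagonalizable and
$|\Lambda(A+B)| = \lceil n/k \rceil$. There is also $B \in \cB$ such that
$(A+B)^{\lceil n/k \rceil} = 0$.
\end{corollary}

\section{Krylov iterations with a family of preconditioners}
All arithmetic from now on is exact. For nonsingular $C$, GMRES \cite{saad1986}
solves $Cx = b$ within $\mpd(C)$ iterations, where $\mpd$ denotes the degree of
the minimal polynomial. For generic $b$ it needs exactly that many.

\begin{definition}[Iteration count of a family]
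For a family $\cB$ of nonsingular matrices, $\its(\cB)$ is the value of
$\min_{B \in \cB} \mpd(BA)$ for generic $A$.
\end{definition}

This is well defined. The matrices $A$ for which the minimum is at most $d$ form
a constructible set, and $\its(\cB)$ is the least $d$ for which that set is
dense. The definition covers banded matrices, Kronecker products, products of
sparse triangular factors, hierarchical matrices of fixed ranks, and the inverses
of all of these. The next theorem shows that the choice of structure has little
effect.

\begin{theorem} \label{thm:krylov}
Let $\cB$ be a family of nonsingular matrices of dimension $p$. Then
$\its(\cB) \ge n^2/(p+n)$, and $\its(\cB) \le \lceil n/k \rceil$ for every
positive integer $k$ that satisfies \eqref{eqn:threshold}. Consequently, if
$p/n \to \infty$ and $p/n^2 \to 0$, then uniformly over all such families
\begin{equation} \label{eqn:law}
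(1-o(1))\,\frac{n^2}{p} \le \its(\cB) \le (2+o(1))\,\frac{n^2}{p}.
\end{equation}
The constants $1$ and $2$ are best possible.
\end{theorem}
\begin{proof}
The nonzero multiples of members of $\cB$ form a family of dimension at least
$p$, with nonconstant determinant and the same iteration count. Apply
Theorem~\ref{thm:main}(ii) to it, with $X$ diagonal and having
$\lceil n/k \rceil$ distinct nonzero eigenvalues, each of multiplicity at most
$k$. This proves the upper bound. The integer
$k = \lfloor p/(2n+2+4p/n) \rfloor$ satisfies \eqref{eqn:threshold} and is
asymptotic to $p/(2n)$, which gives the right-hand side of \eqref{eqn:law}.

For the lower bound let $d = \its(\cB)$, and suppose that $\mpd(C) \le d$. The
numbers
\begin{equation}
w_{\lambda,j} = \dim\ker(C-\lambda I)^j - \dim\ker(C-\lambda I)^{j-1},
\qquad \lambda \in \Lambda(C), \quad j \ge 1,
\end{equation}
have sum $n$, and at most $d$ of them are nonzero. By the classical formula for
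the dimension of the commutant and the Cauchy--Schwarz inequality,
$\dim\cZ(C) = \sum w_{\lambda,j}^2 \ge n^2/d$. The similarity class of $C$ is
specified by at most $d$ eigenvalues and one of finitely many lists of block
sizes. Such matrices $C$ therefore form a set of dimension at most
$n^2 - n^2/d + d$. Generic $A$ has the form $B^{-1}C$, so
\begin{equation} \label{eqn:lower}
d\,(p+d) \ge n^2.
\end{equation}
Since $d \le n$, the lower bound follows.

To see that the constant $2$ is needed, fix a nonsingular $B_0$ and let $\cB$
consist of the nonsingular $B$ with $\rk(B-B_0) \le r$. Then $p = r(2n-r)$. For
generic $A$ the eigenvalues of $B_0A$ are simple, so \eqref{eqn:farrell} gives
$\gamma(BA) \le r+1$. As $\gamma(C)\mpd(C) \ge n$ for every $C$,
\begin{equation}
\its(\cB) \ge \frac{n}{r+1} = (2-o(1))\,\frac{n^2}{p}
\qquad \text{for } 1 \ll r \ll n.
\end{equation}
Theorem~\ref{thm:sparse} below shows that the constant $1$ is attained.
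\end{proof}

\begin{remark}
If the determinant is not constant on $\cB$ and \eqref{eqn:threshold} holds, then
for generic $A$ Theorem~\ref{thm:main}(ii) also supplies $B \in \cB$ with
$(I-BA)^{\lceil n/k \rceil} = 0$. The stationary iteration
$x \mapsto x + B(b-Ax)$ then terminates without Krylov acceleration.
\end{remark}

\section{Application: sparse and block diagonal preconditioners}
For two common families the factor of two in \eqref{eqn:law} can be removed. We
begin with sparsity patterns, where the positions of the entries within the rows
turn out to be nearly irrelevant.

\begin{theorem} \label{thm:sparse}
Fix a sparsity pattern that admits a nonsingular matrix and has $r$ positions in
every row, where $2r \le n+1$. Let $\cB$ consist of the nonsingular complex
matrices with this pattern, or of their inverses. Then
\begin{equation}
\frac{n}{r+1} \le \its(\cB) \le \left\lfloor \frac{n}{r} \right\rfloor + 3.
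\end{equation}
\end{theorem}
\begin{proof}
The two families have the same iteration count, because
$\mpd(B^{-1}A) = \mpd(BA^{-1})$. We treat the first. The lower bound is
Theorem~\ref{thm:krylov} with $p = rn$.

Let $\mathcal{S}$ be the linear space of the pattern, let $B_0 \in \mathcal{S}$
be nonsingular, and put $L = \mathcal{S}B_0^{-1}$. Then $I \in L$. If $V$ is an
$n \times r$ Vandermonde matrix with distinct nodes, then any $r$ of its rows are
independent, and so $L B_0V = \mathcal{S}V = \CC^{n \times r}$. After a change of
basis, the first $r$ columns of a member of $L$ can thus be prescribed
arbitrarily. Conjugate $L$ by $\operatorname{diag}(\varepsilon I_r, I_{n-r})$,
and let $L_0$ be a limit point of these spaces as $\varepsilon \to 0$. Then $L_0$
contains $I$ and every matrix supported in the lower left $(n-r) \times r$ block.
Hence every $Z \in L_0^\perp$ satisfies
\begin{equation} \label{eqn:intertwine}
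\trace Z = 0, \qquad \pi Z = R\pi,
\end{equation}
where $\pi : \CC^n \to \CC^r$ extracts the first $r$ coordinates and $R$ is the
leading $r \times r$ block of $Z$. Condition \eqref{eqn:criterion} is open in
$L$, and conjugating $L$ only replaces $X_0$ by a similar matrix. It is therefore
enough to verify \eqref{eqn:criterion} for $L_0$.

We use a configuration from the four subspace problem \cite{gelfand1972}. In
$\CC^r$, let $K_1$ and $K_2$ be spanned by the $e_i$ with $i$ odd and even,
respectively. Let $K_3$ and $K_4$ be spanned by the $e_i + e_{i+1}$, $i<r$, with
$i$ odd and even, respectively. Suppose that a matrix $R$ preserves all four.
Separating the odd and even coordinates of $R(e_i+e_{i+1})$ shows, for $i<r$, that
$Re_i$ has last coordinate zero and that $Re_{i+1}$ is $Re_i$ shifted down by one
place. It follows that $Re_1$ is a multiple of $e_1$, and that $R$ is scalar.

These four spaces have total dimension $2r-1$. Add further subspaces
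$K_5, \dots, K_d$ of $\CC^r$ to bring the total to $n$, where
\begin{equation}
d = 4 + \lceil (n-2r+1)/r \rceil = \lfloor n/r \rfloor + 3.
\end{equation}
Summation maps the external direct sum $K_1 \oplus \dots \oplus K_d$ onto
$\CC^r$, so we may identify this direct sum with $\CC^n$ in such a way that
summation becomes $\pi$. Let $X_0$ act on the summands by distinct nonzero
scalars. A matrix $Z \in \cZ(X_0) \cap L_0^\perp$ preserves each summand, and by
\eqref{eqn:intertwine} it acts on $K_j$ as the restriction of $R$. So $R$
preserves every $K_j$ and is scalar. Then $Z$ is scalar with zero trace, and
$Z = 0$. Lemma~\ref{lem:criterion} now gives $\its(\cB) \le \mpd(X_0) \le d$.
\end{proof}

Next, partition $A$ into $m \times m$ blocks, with square diagonal blocks of
orders $n_1, \dots, n_m$. If $m=2$ and the trailing block vanishes, then the
block diagonal Schur complement preconditioner leaves at most three distinct
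eigenvalues \cite{murphy2000}. This is the setting of the application in
\cite{farrell2016}. If the trailing block is nonzero, that preconditioner need
not give a bounded number of iterations \cite{southworth2020}. Other choices of
the diagonal blocks do, for any $m$. Part (ii) below applies to an explicit class
of matrices rather than to generic ones. Its proof makes exact a block version of
the graded scaling of Fisher and Fuller \cite{fisher1958}.

\begin{theorem} \label{thm:block}
Fix the partition.
\begin{enumerate}
\item[(i)] Let $q$ be a polynomial of degree $m$ with $q(0) \ne 0$. For generic
$A$ there is a nonsingular complex block diagonal $P$ with $q(P^{-1}A) = 0$. If
all blocks have the same order $k$ and $k^2 \ge m$, then for generic $A$ no block
diagonal $P$ gives $\mpd(P^{-1}A) < m$.
\item[(ii)] Let $A$ be any matrix whose $m$ leading block principal submatrices
are nonsingular, with successive Schur complements
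$S_1 = A_{11}, S_2, \dots, S_m$. For generic
$(\lambda_1,\dots,\lambda_m) \in \CC^m$ there is a nonsingular block diagonal
$P$ such that $P^{-1}A$ is diagonalizable, with eigenvalues $\lambda_i$ of
multiplicities $n_i$. For suitable real $\lambda_i$, the matrix $P$ can be taken
real if $A$ is real, and Hermitian positive definite if $A$ is Hermitian and each
$S_i$ is positive or negative definite.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Order the blocks so that $n_1 \ge \dots \ge n_m$. For $\alpha \le n_1$, let
$m_\alpha$ be the number of blocks of order at least $\alpha$, and let $U_\alpha$
be spanned by the $\alpha$th coordinate vectors of these blocks. Let $C_\alpha$
be the companion matrix of a divisor of $q$ of degree $m_\alpha$. On
$\CC^n = \bigoplus U_\alpha$ put
$X_0 = \bigoplus g_\alpha C_\alpha g_\alpha^{-1}$, so that $q(X_0) = 0$. We verify
\eqref{eqn:criterion} for generic $g_\alpha$, with $L$ the space of block
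diagonal matrices.

The components of $Z \in \cZ(X_0)$ have the form
$Z_{\alpha\beta} = g_\alpha Y g_\beta^{-1}$, where $C_\alpha Y = YC_\beta$. These
$Y$ form a space of dimension at most $\mu = \min(m_\alpha,m_\beta)$. If
$Z \in L^\perp$, then
\begin{equation} \label{eqn:diag}
(g_\alpha Y g_\beta^{-1})_{ii} = 0, \qquad i = 1, \dots, \mu.
\end{equation}
The requirement that \eqref{eqn:diag} force $Y=0$ is Zariski open in the
$g_\alpha$, so it suffices to meet it for each pair $(\alpha,\beta)$ separately.

If $\alpha \ne \beta$, then \eqref{eqn:diag} reads $u_i^TYv_i = 0$, where the rows
$u_i^T$ of $g_\alpha$ and the columns $v_i$ of $g_\beta^{-1}$ can be chosen
independently and generically. Functionals of this form separate matrices, so
$\mu$ generic ones force $Y = 0$.

If $\alpha = \beta$, we use Friedland's theorem \cite{friedland1977}: every
complex $\mu \times \mu$ matrix has a diagonal update with the characteristic
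polynomial of $C_\alpha$. Only finitely many similarity classes have this
characteristic polynomial, and all but that of $C_\alpha$ have dimension less
than $\mu^2 - \mu$. A generic matrix therefore has a diagonal update similar to
$C_\alpha$. The converse in Lemma~\ref{lem:criterion} supplies the required
$g_\alpha$.

Lemma~\ref{lem:criterion} now gives the first assertion. For the second we have
$p = mk^2$ and $n = mk$. If $d \le m-1$, then
$d(p+d) \le n^2 - mk^2 + (m-1)^2 < n^2$, which contradicts \eqref{eqn:lower}.

(ii) We seek $P = \operatorname{diag}(Q_1/\lambda_1, \dots, Q_m/\lambda_m)$, and
put $\varepsilon_l = \lambda_{l+1}/\lambda_l$. Let $\Phi_i(Q,\varepsilon)$ be the
Schur complement of $A - \lambda_i P$ obtained by eliminating all blocks except
the $i$th. It is unchanged if each block row $l>i$ is first multiplied by
$\lambda_l/\lambda_i$. After this scaling the matrix is polynomial in
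$(Q,\varepsilon)$. At $\varepsilon = 0$ its block rows $l<i$ are those of $A$, its
$i$th block row is that of $A$ with $Q_i$ subtracted from the diagonal block, and
each block row $l>i$ contains only the diagonal block $-Q_l$. Hence $\Phi_i$ is
analytic near $(Q,\varepsilon) = (S,0)$, where $S = (S_1,\dots,S_m)$, and
\begin{equation}
\Phi_i(Q,0) = S_i - Q_i.
\end{equation}
By the implicit function theorem, for small $\varepsilon$ there is a unique $Q$
near $S$ with $\Phi_1 = \dots = \Phi_m = 0$. When all $\varepsilon_l$ are small
and nonzero, the $\lambda_i$ are distinct and $\dim\ker(A-\lambda_iP) = n_i$.
These dimensions add up to $n$, so $P^{-1}A$ is diagonalizable with the required
spectrum. The attainable $(\lambda_1,\dots,\lambda_m)$ form a constructible set
with nonempty interior, which therefore contains generic points.

For small real $\varepsilon$, uniqueness shows that $Q$ is real if $A$ is real,
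and Hermitian if $A$ is Hermitian. If each $S_i$ is definite, then giving
$\lambda_i$ the sign of $S_i$ makes $P$ positive definite.
\end{proof}

\begin{remark}
Genericity cannot be dropped in part (i), even when all principal minors are
nonzero. Let $N$ be the nilpotent Jordan block of order two, and let
\begin{equation}
A = \begin{bmatrix} I & I \\ N & I \end{bmatrix},
\qquad B = P^{-1} = \begin{bmatrix} B_1 & 0 \\ 0 & B_2 \end{bmatrix}.
\end{equation}
The equation $(I-BA)^2 = 0$ is equivalent to $BAB = 2B - A^{-1}$. Its leading
block reads $(B_1-I)^2 = -N$, which has no solution.
\end{remark}

Part (ii) applies to every Hermitian positive definite matrix, for which the
preconditioned conjugate gradient method then terminates within $m$ iterations,
whatever the block sizes. It also applies to every nonsingular saddle point
matrix with nonsingular leading block, whether or not the trailing block
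vanishes, and there it leaves two distinct eigenvalues. Deflating known solutions
of a nonlinear problem rescales the Jacobian and adds a matrix of rank one
\cite{farrell2016}. If the Jacobian satisfies the hypothesis of part (ii), then
Farrell's theorem shows that the same $P$ leaves the deflated Jacobian with at
most $2m$ distinct eigenvalues.

Like the preconditioner of \cite{murphy2000}, all those obtained here are ideal
ones. We give no bound on their condition numbers or on the cost of finding them.
Apart from Theorem~\ref{thm:block}(ii), the existence results allow complex
parameters and make no claim about an individual nongeneric matrix.

\end{document}
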